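\documentclass[a4paper,11pt]{article}
\usepackage{fullpage,amsmath,amsthm,amssymb}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbf{R}}
\newcommand{\Ex}{\mathbf{E}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\vt}{\vartheta}

\title{A Dimension Threshold for the Worst-Case Complexity of\\ Conjugate Gradients with a Gaussian Search Direction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
MacDonald, Murray and Tappenden proposed minimizing a strictly convex quadratic over the two conjugate gradient directions together with a random direction. Their theory guarantees a reduction of the error by a factor $\epsilon$ in about $\frac\kappa4\ln\frac1\epsilon$ iterations, where $\kappa$ is the condition number. This paper shows how far that guarantee can be improved, for standard Gaussian directions without relaxation or preconditioning. The answer depends on the dimension $n$. Fix $\epsilon\le\frac12$, let $\kappa\to\infty$, and let each step minimize the function value. If $(\ln\kappa)^{10}\le n\le c\kappa^2/\ln\kappa$ for a small constant $c$, then the worst-case median number of iterations has order $\kappa$. This order is attained on problems that conjugate gradients solves in two steps. For $\kappa\ll n\ll\kappa^2/\ln\kappa$ the number is $(\frac18+o(1))\kappa\ln\frac1\epsilon$. For $n\gg\kappa^2/\ln\kappa$ it is at most $\kappa^{1/2+o(1)}$. When the $A^{2\ell-1}$-norm of the gradient is minimized and measured instead, the threshold is $\kappa^{2\ell+2}/\ln\kappa$.
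\end{abstract}

\section{Introduction}

This work concerns the problem
\begin{equation}\label{prob}
\min_{x\in\R^n} f(x)=\tfrac12x^TAx-x^Tb,
\end{equation}
where $A$ is symmetric positive definite with condition number $\kappa$. MacDonald, Murray and Tappenden \cite{MMT} analyse a framework for \eqref{prob} in which every iteration minimizes $\|\nabla f\|^2_{A^{2\ell-1}}$ over a set of directions that includes the gradient $g_k$. Without relaxation or preconditioning, their theory shows that about $\frac\kappa4\ln\frac1\epsilon$ iterations reduce this quantity by a factor $\epsilon$. The directions $g_k$ and $x_k-x_{k-1}$ give Conjugate Gradients (CG) \cite{HS} when $\ell=0$, and Conjugate Residuals when $\ell=\frac12$. These methods need only $O(\sqrt\kappa\ln\frac1\epsilon)$ iterations.

One of the new algorithms in \cite{MMT} adds a random vector to the two CG directions, and it takes fewer iterations than CG in the experiment reported there. From any given pair of iterates, the enlarged step is at least as good as the CG step. It is therefore natural to ask whether this algorithm also has a guarantee of order $\sqrt\kappa$.

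CG is known to be sensitive to changes in its search directions. Crowder and Wolfe \cite{CW} and Powell \cite{Powell} showed that a nonstandard first direction can replace finite termination by linear convergence. Knyazev and Lashuk \cite{KL} showed that a suitably chosen variable preconditioner makes CG no faster than Steepest Descent (SD). More recently, Kuruzov, Dorofeev and Gasnikov \cite{KDG} proved lower bounds of order $\kappa\ln\frac1\epsilon$, as $\epsilon\to0$, for the subspace form of CG and related methods on nonquadratic functions. These results do not cover the algorithm of \cite{MMT}. There the objective is quadratic, the exact gradient is always searched, and the only modification is an extra direction drawn independently of the problem.

On the positive side, Ovtchinnikov \cite{Ovt} proved that locally optimal CG eigensolvers converge at roughly twice the SD rate or better; see \cite{SL} for later estimates. The analogue for \eqref{prob} survives the addition of extra directions, and is recalled in Lemma~\ref{lem:two}.

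The goal of this work is to locate the method between these two orders when the random direction is standard Gaussian. For fixed $\ell$, fixed $\epsilon\le\frac12$ and $\kappa\to\infty$, the following is proved, where $c>0$ is a small constant.
\begin{center}
\begin{tabular}{ll}
Dimension & Worst-case median number of iterations\\\hline
$(\ln\kappa)^{20\ell+10}\le n\le c\,\kappa^{2\ell+2}/\ln\kappa$ & $\Theta(\kappa\ln\frac1\epsilon)$\\
$\kappa^{2\ell+1}\ll n\ll\kappa^{2\ell+2}/\ln\kappa$ & $(\frac18+o(1))\,\kappa\ln\frac1\epsilon$\\
$n\gg\kappa^{2\ell+2}/\ln\kappa$ & at most $\kappa^{1/2+o(1)}$
\end{tabular}
\end{center}
In the second range, the guarantee of \cite{MMT} can thus be improved by a factor of two and no more. The first and third rows determine, up to a constant factor, the dimension at which order $\kappa$ ceases to be the worst case. The hard problems have at most three distinct eigenvalues, and the method is slow on them from the first iteration.

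\subsection{Notation and Preliminaries}

Throughout, $n\ge4$, $\ell\in\{0,\frac12,1,\dots\}$ is fixed, and arithmetic is exact. The minimizer of \eqref{prob} is $x^*$, the largest eigenvalue of $A$ is $\lambda_1$, and $L=\ln\kappa$. The Euclidean norm is $\|\cdot\|$, and $\|z\|_B^2=z^TBz$. Constants implied by $O(\cdot)$ in the proofs are absolute. The symbol $o(1)$ refers to $\kappa\to\infty$, uniformly in the admissible dimensions and iteration indices.

\subsection{Paper outline}

Section~\ref{sec:method} defines the method and derives exact identities for it. The lower bound is proved in Section~\ref{sec:lower}. Section~\ref{sec:upper} proves the upper bound and combines the two. Section~\ref{sec:conc} concludes.

\section{The momentum method with a random direction}\label{sec:method}

\begin{definition}\label{def:method}
Let $\xi_0,\xi_1,\dots$ be independent $N(0,I_n)$ vectors. Given $x_0\neq x^*$, set $x_{-1}=x_0$, and for $k\ge0$ let $x_{k+1}$ minimize $\|\nabla f(x)\|^2_{A^{2\ell-1}}$ over
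\[
x_k+{\rm span}\{\nabla f(x_k),\;x_k-x_{k-1},\;\xi_k\}.
\]
Put $E_k=\|\nabla f(x_k)\|^2_{A^{2\ell-1}}$ and $T_\epsilon=\min\{k:E_k\le\epsilon E_0\}$. Let $\cT(n,\kappa,\epsilon)$ be the least $k$ such that $\Pr(T_\epsilon\le k)\ge\frac12$ for every problem of dimension $n$ and condition number $\kappa$, and every $x_0$.
\end{definition}

For $\ell=0$, $E_k=2(f(x_k)-f(x^*))$. All values of $\ell$ are handled together by a change of variables. From now on, write
\[
e_k=A^\ell(x_k-x^*),\qquad g_k=Ae_k,\qquad r_k=A^\ell\xi_k,\qquad s_k=e_k-e_{k+1}.
\]
Then $E_k=\|e_k\|_A^2$, and $s_k$ is the $A$-orthogonal projection of $e_k$ onto $U_k+{\rm span}\{r_k\}$, where $U_k={\rm span}\{g_k,s_{k-1}\}$. Define
\[
G_k=\|g_k\|^2,\qquad D_k=E_k-E_{k+1}=\|s_k\|_A^2=g_k^Ts_k,\qquad S_k=\frac{G_k^2}{g_k^TAg_k},\qquad y_k=\frac{s_k}{D_k}.
\]
Here $S_k$ is the decrease that an SD step would give. Let $\hat D_k$ and $\hat g_{k+1}$ be the decrease and the new gradient given by a step over $U_k$ alone, so that $S_k\le\hat D_k\le D_k$. The conventions $g_{-1}=y_{-1}=0$ and $1/D_{-1}=0$ are used.

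\subsection{Theoretical properties}

\begin{lemma}\label{lem:id}
Suppose $e_k\ne0$. Put $Q_k=\min_{z\in U_k}\|r_k-z\|_A^2$, which is almost surely positive, and $\gamma_k=r_k^T\hat g_{k+1}/Q_k$. Then $g_{k+1}$ and $\hat g_{k+1}$ are orthogonal to $U_k$, $g_{k+1}^Ts_k=0$, and
\begin{gather}
G_k+\|\hat g_{k+1}\|^2\le\lambda_1D_k,\label{id:G}\\
1/\hat D_k+1/D_{k-1}=1/S_k,\label{id:harm}\\
D_k=\hat D_k+\gamma_k\,r_k^T\hat g_{k+1},\label{id:gain}\\
y_k=(1-\alpha_k)y_{k-1}+(1-\beta_k)\frac{g_k}{G_k}+\frac{\gamma_k}{D_k}r_k,\label{id:y}
\end{gather}
where $\alpha_k=\gamma_kr_k^Tg_{k-1}/D_k$ and $\beta_k=\gamma_kr_k^Tg_k/D_k$.
\end{lemma}
\begin{proof}
The orthogonality relations are the optimality conditions. If $\hat s$ is the step over $U_k$, then $G_k+\|\hat g_{k+1}\|^2=\|A\hat s\|^2\le\lambda_1\hat D_k$, which gives \eqref{id:G}.

For $k\ge1$, $g_k^TAs_{k-1}=g_k^T(g_{k-1}-g_k)=-G_k$. The part of $g_k$ that is $A$-orthogonal to $s_{k-1}$ therefore has squared $A$-norm $g_k^TAg_k-G_k^2/D_{k-1}$. Since $g_k^Ts_{k-1}=0$, this number equals $G_k^2/\hat D_k$, which is \eqref{id:harm}. For $k=0$, $\hat D_0=S_0$.

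Next, $s_k=\hat s+\gamma_kr_\perp$, where $r_\perp$ is the part of $r_k$ that is $A$-orthogonal to $U_k$. This gives \eqref{id:gain}, and shows that $y_k$ has the form \eqref{id:y} for some $\alpha_k,\beta_k$. The relation $g_k^Ty_k=1$ determines $\beta_k$. For $k\ge1$,
\[
(g_{k-1}-g_k)^Ts_k=s_{k-1}^T(g_k-g_{k+1})=0,
\]
so $g_{k-1}^Ty_k=1$, and this determines $\alpha_k$.
\end{proof}

Identity \eqref{id:harm} is the source of the slowdown. For a given $S_k$, any extra decrease in one iteration lowers the decrease that the CG directions offer in the next. The same identity gives the following version of Ovtchinnikov's estimate \cite{Ovt}, for which no novelty is claimed.

\begin{lemma}\label{lem:two}
For $k\ge1$, $E_{k+1}\le(1+8/\kappa)^{-2}E_{k-1}$.
\end{lemma}
\begin{proof}
Assume $E_{k+1}>0$ and let $R_j=E_{j+1}/D_j$. Multiplying \eqref{id:harm} by $E_k$ and using the Kantorovich inequality gives $1+R_k+R_{k-1}\le E_k/S_k\le(\kappa+1)^2/(4\kappa)$. Hence $R_k+R_{k-1}\le\kappa/4$. The result follows because $\ln(E_{j+1}/E_j)=\ln(R_j/(1+R_j))$ is increasing and concave in $R_j$.
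\end{proof}

Let $\cF_k$ be generated by $\xi_0,\dots,\xi_{k-1}$, and put $\chi_k=r_k^T\hat g_{k+1}/\|A^\ell\hat g_{k+1}\|$. If this is undefined, let $\chi_k$ be the first entry of $\xi_k$. Then $\chi_k$ is standard normal and independent of $\cF_k$. The next estimate is standard. In its applications, undefined weights are taken to be zero.

\begin{lemma}\label{lem:conc}
There is an absolute constant $C_0$ with the following property. Let $w_k\in[0,\bar w]$ be $\cF_k$-measurable, let $0\le\psi(t)\le t^2$, and let $\eta\in(0,1]$ and $X>0$. With probability at least $1-2e^{-X}$, for all $K$,
\[
\Big|\sum_{k\le K}w_k\big(\psi(\chi_k)-\Ex\psi(\chi_k)\big)\Big|\le\eta\sum_{k\le K}w_k+\frac{C_0\bar wX}{\eta}.
\]
\end{lemma}
\begin{proof}
Let $Z_k=\psi(\chi_k)-\Ex\psi(\chi_k)$. For some absolute $C_0\ge4$, $\Ex e^{tZ_k}\le e^{C_0t^2}$ when $|t|\le\frac14$. Take $t_k=\pm\eta w_k/(C_0\bar w)$ and apply the maximal inequality to the nonnegative supermartingale $\exp\sum_{k\le K}(t_kZ_k-C_0t_k^2)$.
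\end{proof}

\section{A lower bound below the threshold}\label{sec:lower}

\subsection{The problem instance}

Fix a sufficiently small $\eta>0$. The symbol $C_\eta$ denotes constants that depend only on $\eta$ and $\ell$. A small constant $c\in(0,1)$ is chosen after these, and $\kappa$ is then taken to be large. Assume
\begin{equation}\label{range}
L^{20\ell+10}\le n\le c\,\kappa^{2\ell+2}/L .
\end{equation}
Choose $\Lambda\ge1$ with $\Ex\min\{\chi_0^2,\Lambda\}\ge1-\eta$, and set
\[
\vt_0=\frac\eta\Lambda,\qquad\lambda=\min\{\kappa,(\vt_0n)^{1/(2\ell+1)}\},\qquad\mu=\frac\lambda\kappa,\qquad\vt=\frac{\lambda^{2\ell+1}}n\le\vt_0 .
\]
Note that $\lambda\ge\vt_0L^{10}$. With $v$ and $u$ the first and last coordinate vectors, the instance is
\begin{equation}\label{instance}
A={\rm diag}(\lambda,1,\dots,1,\mu),\qquad g_0=v+u .
\end{equation}
Its condition number is $\kappa$, and $g_0$ is the classical worst start for SD \cite{Akaike}. Since $g_0$ lies in an invariant plane, the method without the random direction terminates in two steps.

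There are two cases. In \emph{Case I}, $n\ge\kappa^{2\ell+1}/\vt_0$, so $\lambda=\kappa$ and $\mu=1$. In \emph{Case II}, $\mu<1$ and $\vt=\vt_0$.

Write $g_k=(m_k,h_k)\in\R\times\R^{n-1}$, and define
\begin{gather*}
H_k=\|h_k\|^2,\qquad a_k=m_k^2/G_k,\qquad\zeta_k=u^Tg_k,\qquad\sigma_k=\sqrt{(1-\mu)H_k}\,|u^Ty_k|,\\
P_k=1/p_k=D_k/S_k,\qquad\hat P_k=1/\hat p_k=\hat D_k/S_k,\qquad\tau_k=P_k-\hat P_k .
\end{gather*}
Thus $P_k\ge1$ is the decrease measured in SD steps, and $\tau_k$ is the part due to the random direction. The aim is to show that $a_k$ stays near $\frac12$ and that the average of $P_k$ is at most about $2$.

Let $\bar\sigma=0$ in Case I and $\bar\sigma=L^3$ in Case II, and put
\[
\bar P=\frac{40}{\eta^2\vt}+L^3,\qquad\delta=\frac{1+\bar\sigma}\lambda .
\]
Step $k$ is called \emph{regular} if $a_k\in[\frac14,\frac34]$, $P_k\le\bar P$ and $\sigma_k\le\bar\sigma$. By \eqref{range},
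\begin{equation}\label{small}
\delta L\bar P\le40c/\eta^2+o(1),\qquad(1+\bar\sigma)\delta\bar P=o(1).
\end{equation}
Indeed, $\delta/\vt=n/\kappa^{2\ell+2}$ in Case I, while $\delta\le C_\eta L^{-7}$ and $\bar P\le2L^3$ in Case II. In particular, $\delta=o(\vt)$ and $\bar P=o(\lambda)$.

Let $\Pi_k$ be the orthogonal projector onto an $\cF_k$-measurable four-dimensional subspace containing $v,u,g_k,s_{k-1}$. This subspace is invariant under $A$, it contains $g_{k-1}$ and $\hat g_{k+1}$, and $A$ is the identity on its orthogonal complement. Put $\Xi_k=1+\|\Pi_k\xi_k\|^2$. The pairs $(\chi_k,\Xi_k)$ are independent and identically distributed.

A pair of indices $\{2j,2j+1\}$ is \emph{good} if $\chi_{2j}^2\ge1$ and $\chi_{2j+1}^2\ge1$. Let $N(i,k)$ be the number of good pairs contained in $(i,k]$. Set $\nu=1$ if $\ell=0$ and $\nu=2$ otherwise, and define
\begin{gather*}
J=\lceil100L\rceil,\qquad q=1-\frac{\vt_0}{60},\qquad V_k=\sum_{\max\{0,k-L^2\}\le i\le k}q^{N(i,k)}\,\Xi_i,\\
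w_k=a_k^\nu(1-p_k)^2\min\{P_k,\bar P\},\qquad w_k'=(1-a_k)^\nu p_k+3\eta .
\end{gather*}
A \emph{progression} is a set of the form $\{i,i+2,\dots,i'\}$.

\begin{lemma}\label{lem:event}
With probability at least $1-\eta-o(1)$, the following hold for all indices and index sets in $[0,\kappa^2]$.
\begin{itemize}
\item[(a)] $\chi_0^2\ge\eta^2$, $\ \Xi_k\le100L$, and $\big|\|(I-\Pi_k)\xi_k\|^2-n\big|\le n^{2/3}$.
\item[(b)] Any $J$ consecutive indices contain a good pair.
\item[(c)] For every progression $\cI$,
\begin{align*}
\sum_{k\in\cI}w_k\min\{\chi_{k+1}^2,\Lambda\}&\ge(1-2\eta)\sum_{k\in\cI}w_k-C_\eta L\bar P,\\
\sum_{k\in\cI}w_k'\chi_{k+2}^2&\le(1+\eta)\sum_{k\in\cI}w_k'+C_\eta L .
\end{align*}
\item[(d)] $1\le V_k\le C_\eta L^2$, and $\sum_{k\in\cI}V_k^3\le C_\eta(|\cI|+L^{10})$ for every interval $\cI$.
\end{itemize}
\end{lemma}
\begin{proof}
Parts (a) and (b) follow from chi-square tail bounds and a union bound, using $\Pr(\chi_0^2<\eta^2)\le\eta$, $n\ge L^{10}$, and the fact that pairs are good independently with probability above $\frac1{10}$.

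For (c), the weights $w_k,w_k'$ are $\cF_{k+1}$-measurable. Apply Lemma~\ref{lem:conc} with $X=3L$ for each possible first element of $\cI$.

For (d), part (b) gives $N(i,k)\ge\lfloor(k-i)/J\rfloor$, so $V_k\le C_\eta L^2$ by (a). The variable $N(i,k)$ is binomial and independent of $\Xi_i$, so Minkowski's inequality gives $\Ex V_k^3\le C_\eta$. The variables $\min\{V_k^3,L^7\}$ are independent within each residue class modulo $\lfloor L^2\rfloor+1$. By the Chernoff bound, their sum over the part of a class lying in $\cI$ exceeds twice its mean plus $5L^8$ with probability at most $\kappa^{-5}$. There are $O(\kappa^4)$ such sums, and the truncation is inactive when $V_k\le C_\eta L^2$. Adding the classes gives (d).
\end{proof}

The rest of the argument is deterministic. It takes place on the event of Lemma~\ref{lem:event}, and all indices are at most $\kappa^2$.

\subsection{Reduction to a scalar recurrence}

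\begin{lemma}\label{lem:step}
If $a_k\in[\frac14,\frac34]$ and $\hat P_k\le\bar P$, then
\begin{equation}\label{tau}
\tau_k=(1+o(1))\,\vt(1-a_k)^\nu\chi_k^2,\qquad\frac{|\gamma_k|\,\|\Pi_kr_k\|}{D_k}=O\Big(\frac{\Xi_k}{\sqrt{H_k}}\Big).
\end{equation}
If step $k$ is regular, then also $g_{k+1}\neq0$ and
\begin{align}
1-a_k-a_{k+1}&=\big(P_k-1+o(P_k)\big)/\lambda,\label{arec}\\
\hat p_{k+1}&=1-p_k+O(\delta).\label{prec}
\end{align}
\end{lemma}
\begin{proof}
The index $k$ is dropped, and a prime denotes the index $k+1$. For any gradient with $a\in[\frac15,\frac45]$,
\begin{equation}\label{Sform}
S=\frac{G^2}{\lambda aG+O(H)}=\frac{H}{\lambda a(1-a)}\big(1+O(1/\lambda)\big).
\end{equation}
Hence $\hat D=o(H)$. Write $\hat g_{k+1}=(\hat m,\hat h)$. Since $A\preceq I$ on $v^\perp$, $\|\hat h-h\|^2\le\hat D$, and orthogonality gives $\hat m=-h^T\hat h/m$. Therefore
\begin{equation}\label{flip}
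\hat g_{k+1}=(-H/m,\,h)+O\big(\hat D^{1/2}\big).
\end{equation}
As $H/m^2=(1-a)/a$, it follows that $\|A^\ell\hat g_{k+1}\|^2=(1+o(1))\lambda^{2\ell}H(1-a)^{\nu-1}/a$.

Next, $Q=\|(I-\Pi)\xi\|^2+\min_{z\in U}\|\Pi r-z\|_A^2$. The choice $z=(v^Tr/m)g$ removes the first coordinate, so the minimum is $O(\|\Pi r\|^2)$. Moreover, $\|\Pi r\|^2\le\lambda^{2\ell}\Xi=O(nL/\lambda)$. Thus $Q=(1+o(1))n$. Both parts of \eqref{tau} now follow from
\[
\tau=\frac{\chi^2\|A^\ell\hat g_{k+1}\|^2}{QS},\qquad\frac{|\gamma|}D\le\frac{|\chi|\,\|A^\ell\hat g_{k+1}\|}{QS}.
\]

Now let the step be regular, so that $D=O(PH/\lambda)$ and, by \eqref{small}, $(1+\bar\sigma)^2D=o(H)$. The argument for \eqref{flip} gives $g'=(-H/m,h)+O(\sqrt D)$. Consequently,
\[
(m-m')^2/\lambda=(1+o(1))S,\qquad GG'=(1+o(1))\lambda HS .
\]
Let $t=u^Ts$, so that $(1-\mu)t^2=D^2\sigma^2/H=o(D)$. Writing $D=\|s\|_A^2$ and $D=E-E'$ in coordinates gives, respectively,
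\begin{align*}
\|h-h'\|^2&=D-(m-m')^2/\lambda-\mu(1-\mu)t^2=D-S+o(D),\\
H-H'&=D-(m^2-m'^2)/\lambda-(1-\mu)(\zeta+\zeta')t=O((1+\bar\sigma)D).
\end{align*}
Hence $2h^T(h-h')=H-H'+\|h-h'\|^2$ has square $o(HD)$. Since $mm'=-h^Th'$,
\[
1-a-a'=\frac{HH'-(h^Th')^2}{GG'}=\frac{H\|h-h'\|^2-(h^T(h-h'))^2}{GG'}=\frac{P-1+o(P)}\lambda,
\]
which is \eqref{arec}. This, \eqref{Sform} and the bound on $H-H'$ give $S'/S=1+O(\delta P)$. By \eqref{id:harm}, $\hat p'=1-pS'/S$, and \eqref{prec} follows.
\end{proof}

If steps $k$ and $k+1$ are regular, two applications of \eqref{prec} give
\begin{equation}\label{twostep}
\hat p_{k+2}=p_k+(\hat p_{k+1}-p_{k+1})+O(\delta)=p_k+\frac{\tau_{k+1}\hat p_{k+1}^2}{1+\tau_{k+1}\hat p_{k+1}}+O(\delta).
\end{equation}

\subsection{Every step is regular}

The next two lemmas form an induction.

\begin{lemma}\label{lem:reg}
If steps $0,\dots,k-1$ are regular and $a_k\in[\frac14,\frac34]$, then step $k$ is regular. In Case II, moreover, $P_k+\sigma_k\le C_\eta V_k$.
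\end{lemma}
\begin{proof}
Let $i\le k$ be the largest index with the parity of $k$ such that $i\le1$ or $\chi_{i-1}^2\ge1$. Then $(i,k]$ contains no good pair, so $k-i\le J$. If $i\ge1$, then $\chi_{i-1}^2\ge\eta^2$, so $\tau_{i-1}\ge\eta^2\vt/17$ by \eqref{tau}. Using $p_{i-1}\le1/(1+\tau_{i-1})$ in \eqref{prec} gives $\hat P_i\le20/(\eta^2\vt)$. This also holds for $i=0$, since $\hat P_0=1$.

For $j=i,i+2,\dots,k-2$, \eqref{twostep} gives $\hat P_{j+2}\le(1+O(\delta\bar P))(\hat P_j+\tau_j)$, where $\tau_j\le\Xi_j$. By \eqref{small}, the product of these factors is at most $2$ if $c$ is small. Hence
\[
\hat P_k\le\frac{40}{\eta^2\vt}+2\sum_{j=i}^{k-1}\Xi_j\le\bar P .
\]
So \eqref{tau} applies to step $k$, and $P_k\le40/(\eta^2\vt)+2\sum_{j=i}^k\Xi_j\le\bar P$. This completes Case I, where $\sigma_k=0$. In Case II it also gives $P_k\le C_\eta V_k$.

It remains to bound $\sigma_k$ in Case II. For $k\ge1$, the argument for \eqref{flip} gives $g_{k-1}=(-H_k/m_k,h_k)+O(\sqrt{D_{k-1}})$. Thus $\|\hat g_{k+1}-g_{k-1}\|/\sqrt{H_k}$ and $H_k/H_{k-1}-1$ are both $O((\bar P/\lambda)^{1/2})=o(L^{-3})$. By \eqref{id:gain} and \eqref{tau},
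\[
1-\alpha_k=\frac{\hat D_k}{D_k}+\frac{\gamma_kr_k^T(\hat g_{k+1}-g_{k-1})}{D_k}=\frac1{1+\tau_k\hat p_k}+o(L^{-2}).
\]
Also, $\beta_k=O(\Xi_k)$. The last coordinate of \eqref{id:y} therefore gives, with $\sigma_{-1}=0$,
\begin{equation}\label{sigrec}
\sigma_k\le\Big(\frac1{1+\tau_k\hat p_k}+L^{-2}\Big)\sigma_{k-1}+O(\Xi_k),
\end{equation}
and the same holds at all earlier indices.

For a good pair $\{j,j+1\}\subset[0,k]$, \eqref{prec} gives $\hat p_j+\hat p_{j+1}\ge1-O(\delta)$. At one of its two indices, therefore, $\tau\hat p\ge\vt/51$. For any $j\le k$, since $k-j\le J(N(j,k)+1)$, the product over $(j,k]$ of the factors in \eqref{sigrec} is at most
\[
(1+2L^{-2})^{J(N(j,k)+1)}(1-\vt/52)^{N(j,k)}\le2q^{N(j,k)} .
\]
Hence $\sigma_k=O(\sum_{j\le k}q^{N(j,k)}\Xi_j)$. The terms with $k-j>L^2$ contribute at most $C_\eta L^2q^{L^2/J}=o(1)$. So $\sigma_k=O(V_k)$, which is at most $L^3$.
\end{proof}

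\begin{lemma}\label{lem:bal}
If steps $0,\dots,K-1$ are regular, then $a_K=\frac12+O(\eta)$ and
\begin{equation}\label{sumP}
\sum_{k<K}P_k\le(2+O(\eta))K+O(\eta\lambda).
\end{equation}
\end{lemma}
\begin{proof}
\emph{Step 1: a potential function.} Let $\Phi(p)=-\ln p+\Lambda\vt/p$, which is decreasing. Suppose $k+2<K$, and put
\[
z=(1-2\eta)\,\vt\,a_k^\nu\,\hat p_{k+1}^2\min\{\chi_{k+1}^2,\Lambda\}\le\Lambda\vt\le\eta .
\]
Consecutive gradients are orthogonal, so $1-a_{k+1}\ge a_k$. By \eqref{tau}, $\tau_{k+1}\ge(1-o(1))\vt a_k^\nu\min\{\chi_{k+1}^2,\Lambda\}$. The fraction in \eqref{twostep} increases with $\tau_{k+1}$, so it is at least $z$. Thus $\hat p_{k+2}\ge p^*:=p_k+z-C_1\delta$ for an absolute constant $C_1$, and $p^*\ge p_k/2$.

It follows that $p_{k+2}\ge p^*/(1+\tau_{k+2}p^*)$, and so
\[
\Phi(p_{k+2})\le\Phi(p^*)+\ln(1+\tau_{k+2}p^*)+\Lambda\vt\tau_{k+2}\le\Phi(p^*)+\tau_{k+2}(p_k+2\eta).
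\]
By the mean value theorem and \eqref{small},
\[
\Phi(p^*)-\Phi(p_k+z)=O\big(\delta P_k(1+\Lambda\vt\bar P)\big)=o(\vt P_k).
\]
Finally, with $X=zP_k\le\Lambda\vt P_k$,
\[
\Phi(p_k)-\Phi(p_k+z)=\ln(1+X)+\frac{\Lambda\vt P_kX}{1+X}\ge\frac{X+X^2}{1+X}=zP_k .
\]
Combine these three estimates with \eqref{tau}, \eqref{prec} and $a_{k+2}=a_k+o(1)$ to obtain
\[
\frac{\Phi(p_{k+2})-\Phi(p_k)}\vt\le w_k'\chi_{k+2}^2-(1-2\eta)w_k\min\{\chi_{k+1}^2,\Lambda\}+o(P_k).
\]

Sum this over a progression $\cI\subset[0,K-1]$ with its last element removed, and apply Lemma~\ref{lem:event}(c). On $[1/\bar P,1]$ one has $0\le\Phi/\vt\le C_\eta L\bar P$, and restoring the last $w_k$ costs at most $\bar P$. By \eqref{small}, $C_\eta L\bar P\le\eta\lambda$ if $c$ is small. Hence, for an absolute constant $C_2\geq1$,
\begin{equation}\label{balance}
\sum_{k\in\cI}\Big[a_k^\nu(1-p_k)^2P_k-(1-a_k)^\nu p_k\Big]\le C_2\eta\sum_{k\in\cI}P_k+\eta\lambda .
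\end{equation}

\emph{Step 2: $a_k$ stays near $\frac12$.} For $k+1<K$, \eqref{prec} gives $p_k+p_{k+1}\le1+o(1)$, so $P_k+P_{k+1}\ge4-o(1)$. Subtracting two instances of \eqref{arec} then gives
\begin{equation}\label{adrift}
a_{k+2}-a_k=\frac{2P_k-(1+o(1))(P_k+P_{k+1})}\lambda\le\frac{2P_k-4+o(1)}\lambda .
\end{equation}
Let $\rho=16C_2\eta$, and suppose that $a_k\ge\frac12+\rho$ throughout a progression $\cI\subset[0,K-2]$. Since $p_k\ge1-P_k/4$, each summand on the left of \eqref{balance} is at least
\[
2^{-\nu}(P_k-2+2\rho p_k)\ge2^{-\nu}\big((1-\rho/2)P_k-2(1-\rho)\big).
\]
Therefore $(1-3\rho/4)\sum_\cI P_k\le2(1-\rho)|\cI|+4\eta\lambda$, which implies $\sum_\cI P_k\le(2-\rho/2)|\cI|+8\eta\lambda$. By \eqref{adrift},
\[
\sum_{k\in\cI}(a_{k+2}-a_k)\le16\eta .
\]
Now $a_0=\frac12$, $a_1\le\frac12$, and each increment $a_{k+2}-a_k$ is $o(1)$. So neither the even nor the odd subsequence exceeds $\frac12+\rho+17\eta$ up to index $K$. The matching lower bound follows from $a_{k+1}=1-a_k-o(1)$.

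\emph{Step 3.} By Step 2, each summand on the left of \eqref{balance} equals $2^{-\nu}(P_k-2)+O(\eta P_k)$. Applying \eqref{balance} to the even and to the odd indices gives \eqref{sumP}.
\end{proof}

\subsection{The lower bound}

\begin{theorem}\label{thm:lower}
Fix $\ell$ and $\eta\in(0,1)$. There are positive constants $c,C,\kappa_0$, depending only on $\ell$ and $\eta$, with the following property. If $\kappa\ge\kappa_0$ and $n$ satisfies \eqref{range}, then there is an instance of the form \eqref{instance} on which, with probability at least $1-\eta$, the method of Definition~\ref{def:method} satisfies
\[
E_k\ge(1-\eta)\,e^{-Ck/\kappa}E_0\qquad\text{for all }0\le k\le\kappa^2 .
\]
If also $n\ge C\kappa^{2\ell+1}$, then $e^{-Ck/\kappa}$ can be replaced by $e^{-(8+\eta)k/\kappa}$.
\end{theorem}
\begin{proof}
It suffices to prove this for small $\eta$, with $O(\eta)$ in place of $\eta$ in the conclusions. By Lemmas~\ref{lem:reg} and~\ref{lem:bal}, all steps up to $\kappa^2$ are regular.

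Let $d_k=\ln(E_k/E_{k+1})$. Since $E_k\ge H_k$, \eqref{Sform} gives $d_k\le(1+o(1))D_k/H_k=(4+O(\eta))P_k/\lambda$. By \eqref{sumP},
\[
\ln\frac{E_0}{E_k}\le(8+O(\eta))\frac k{\mu\kappa}+O(\eta).
\]
This proves the theorem in Case I, including its last assertion. It also proves it when $\mu\ge\mu_0$, where $\mu_0\le\frac12$ is a positive constant, depending on $\eta$ and $\ell$, that is chosen below.

Suppose $\mu<\mu_0$. Let $\Theta_k=\zeta_k^2/\mu$ be the contribution of the last coordinate to $E_k$, and let $\phi_k=\ln(E_k/\Theta_k)\ge0$. Then $\phi_0=\ln(1+1/\kappa)$. For $t=u^Ts_k$, Lemma~\ref{lem:reg} gives
\[
t^2=\frac{D_k^2\sigma_k^2}{(1-\mu)H_k}\le\frac{C_\eta D_kV_k^3}\lambda .
\]
Since $\zeta_{k+1}=\zeta_k-\mu t$ and $\zeta_k^2=\mu\Theta_k$,
\[
\Theta_k-\Theta_{k+1}\le2|\zeta_kt|\le D_k/4+C_\eta\Theta_kV_k^3/\kappa .
\]
If $\phi_k\le\ln2$, this gives $1-\Theta_{k+1}/\Theta_k\le D_k/(2E_k)+C_\eta V_k^3/\kappa$, and the right side is $o(1)$. Taking logarithms,
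\begin{equation}\label{phi}
\phi_{k+1}-\phi_k\le-d_k/4+C_\eta V_k^3/\kappa .
\end{equation}

If $\phi_k\ge\frac14$, then $G_k\ge E_k-\Theta_k\ge E_k/5$, and \eqref{id:G} gives $d_k\ge D_k/E_k\ge1/(5\mu\kappa)$. Choose $\mu_0$ so small that, by Lemma~\ref{lem:event}(d) and \eqref{phi}, $\phi$ increases by at most $C_\eta L^{10}/\kappa$ over any run of indices with $\frac14\le\phi_k\le\ln2$. A single step increases $\phi$ by at most $o(1)$, so $\phi_k\le\frac14+o(1)$ throughout. Hence \eqref{phi} holds at every step. Summing it gives
\[
\ln(E_0/E_k)\le4\phi_0+C_\eta(k+L^{10})/\kappa=C_\eta k/\kappa+o(1).\qedhere
\]
\end{proof}

\section{An upper bound above the threshold}\label{sec:upper}

Without the random direction, \eqref{id:y} is the classical formula $y_k=\sum_{j\le k}g_j/G_j$ of \cite{HS}, and $\|y_k\|^2=\sum_{j\le k}1/G_j$. Deriving acceleration from the slow growth of a weighted sum of gradients is an idea of Nemirovsky and Yudin \cite{NY}; see also \cite{KV}. The proof below shows that the random direction inflates $\|y_k\|^2$ by a factor of order at most $1+\kappa^{2\ell+2}/n$, and that this factor enters the complexity as an exponent.

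\begin{theorem}\label{thm:upper}
There is a constant $C$, depending only on $\ell$, such that for every problem \eqref{prob}, every $x_0$ and every $\epsilon\in(0,\frac12]$, the method of Definition~\ref{def:method} satisfies
\[
T_\epsilon\le\sqrt\kappa\;\epsilon^{-C(1+\kappa^{2\ell+2}/n)}
\]
with probability at least $\frac9{10}$.
\end{theorem}
\begin{proof}
Scale so that $I\preceq A\preceq\kappa I$ and $E_0=1$. Put $\Gamma=1+\kappa^{2\ell+2}/n$ and $M=\epsilon^{-\Gamma}$, so that $M\ge\max\{2,\Gamma,1/\epsilon\}$. Let $K=\lceil\sqrt\kappa M^{C_3}\rceil$, where $C_3\ge10$ is an absolute constant fixed at the end. If $\kappa$ is bounded, or if $M^{C_3}>\kappa^{1/10}$, then Lemma~\ref{lem:two} gives the result for large $C$. So assume that $\kappa$ is large and
\[
\Gamma,\;1/\epsilon\le\kappa^{0.01},\qquad K\le2\kappa^{0.6}.
\]

With probability $1-o(1)$, for all $k\le K$, $\|r_k\|^2\ge n/2$ and
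\begin{equation}\label{list}
|r_k^Tz|\le L\kappa^\ell\|z\|\qquad\text{for }z\in\{\hat g_{k+1},\,g_k,\,g_{k-1},\,y_{k-1},\,e_k\}.
\end{equation}
Apply Lemma~\ref{lem:conc} with weights $\min\{1/G_k,1/\epsilon\}$, $\psi(t)=t^2$, $\eta=1$ and $X=4$. These events hold together with probability at least $\frac9{10}$. Assume that they hold and, for a contradiction, that $E_K>\epsilon$. Then for $k\le K$,
\[
G_k\ge E_k>\epsilon,\qquad D_k\ge\epsilon/\kappa,\qquad\|e_k\|\le1 .
\]

\emph{Step 1: the random terms.} The vectors $g_k$ and $y_{k-1}$ are orthogonal and span $U_k$. Since $\kappa^{2\ell}/n\le\Gamma/\kappa^2$, \eqref{list} gives
\[
Q_k\ge\|r_k\|^2-2L^2\kappa^{2\ell}\ge\|r_k\|^2/2\ge n/4 .
\]
Also $|\gamma_k|\le|\chi_k|\kappa^\ell\|\hat g_{k+1}\|/Q_k$, and \eqref{id:G} gives $4G_k\|\hat g_{k+1}\|^2\le\kappa^2D_k^2$. Hence
\begin{equation}\label{heat}
\gamma_k^2\|r_k\|^2/D_k^2\le2\Gamma\chi_k^2/G_k .
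\end{equation}
By \eqref{id:G} again, $\|\hat g_{k+1}\|/D_k\le\kappa/\sqrt\epsilon$. So for every $z$ listed in \eqref{list},
\begin{equation}\label{cross}
\frac{|\gamma_kr_k^Tz|}{D_k}\le\frac{4L^2\Gamma}{\kappa\sqrt\epsilon}\|z\|\le\kappa^{-0.98}\|z\| .
\end{equation}
Put $\pi_k=|\alpha_k|+|\beta_k|+\kappa^{-0.98}$. Since $\sum_kG_k\le\kappa\sum_kD_k\le\kappa$, the Cauchy--Schwarz inequality gives $\sum_{k\le K}\|g_k\|=O(\kappa^{0.8})$. By \eqref{cross}, $\sum_{k\le K}\pi_k=o(1)$.

\emph{Step 2: the growth of $y_k$.} Let $Y_k=\|y_k\|^2$, and define
\[
F_k=\frac1\epsilon+\sum_{j\le k}\frac1{G_j},\qquad\Psi_k=\frac1\epsilon+\sum_{j\le k}\frac{E_j}{G_j}=E_kF_k+\sum_{j<k}D_jF_j .
\]
The last equality is summation by parts. Squaring \eqref{id:y} and using \eqref{heat} and \eqref{cross} gives
\[
1+Y_k\le(1+O(\pi_k))(1+Y_{k-1}+1/G_k)+2\Gamma\chi_k^2/G_k .
\]
Lemma~\ref{lem:conc} gives $\sum_{j\le k}\chi_j^2/G_j=O(F_k)$. Hence $Y_k\le\Gamma'F_k$, where $\Gamma'=C_4\Gamma$ and $C_4\ge1$ is absolute.

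\emph{Step 3: decay of the error.} Multiply \eqref{id:y} by $e_k^T$ and use $e_k=e_{k-1}-D_{k-1}y_{k-1}$. With terms of index $-1$ omitted,
\[
e_k^Ty_k=e_{k-1}^Ty_{k-1}-D_{k-1}Y_{k-1}+E_k/G_k+O\big(\pi_k(1+\sqrt{Y_{k-1}})\big).
\]
Summing, and using $|e_k^Ty_k|\le\sqrt{Y_k}$ and Step 2,
\[
\Gamma'(\Psi_k-E_kF_k)\ge\sum_{j<k}D_jY_j\ge\Psi_k-1/\epsilon-2\sqrt{\Gamma'F_k}.
\]
Since $\Psi_k\ge\epsilon F_k$, the right side is at least $\Psi_k/2$ whenever $F_k\ge F_*:=64\Gamma'/\epsilon^2$. For such $k$, therefore, $E_kF_k\le\theta\Psi_k$ with $\theta=1-1/(2\Gamma')$. By the concavity of $t\mapsto t^\theta$,
\[
\frac{\Psi_{k-1}}{\Psi_k}=1-\frac{E_k(F_k-F_{k-1})}{\Psi_k}\ge1-\theta\Big(1-\frac{F_{k-1}}{F_k}\Big)\ge\Big(\frac{F_{k-1}}{F_k}\Big)^\theta .
\]
Note that $F_0<F_*$. Thus $\Psi_k/F_k^\theta$ does not increase after the last index with $F_k<F_*$. At that index it is at most $F_*^{1-\theta}$, because $\Psi_k\le F_k$. Hence $\epsilon F_K\le\Psi_K\le F_*^{1-\theta}F_K^\theta$, and so
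\[
F_K\le F_*\epsilon^{-2\Gamma'}\le64C_4M^{2C_4+3}.
\]
On the other hand, $\sum_kG_k\le\kappa$ implies $F_K\ge K^2/\kappa\ge M^{2C_3}$. For large $C_3$ this is a contradiction, so $T_\epsilon\le K$.
\end{proof}

\begin{corollary}
Fix $\ell$. There is a constant $c>0$ such that the following hold as $\kappa\to\infty$, with $n=n(\kappa)$.
\begin{enumerate}
\item If $(\ln\kappa)^{20\ell+10}\le n\le c\kappa^{2\ell+2}/\ln\kappa$, then $\cT(n,\kappa,\epsilon)=\Theta(\kappa\ln\frac1\epsilon)$, uniformly for $e^{-\kappa}\le\epsilon\le\frac12$.
\item If $\epsilon\le\frac12$ is fixed, $n/\kappa^{2\ell+1}\to\infty$ and $n\ln\kappa/\kappa^{2\ell+2}\to0$, then $\cT(n,\kappa,\epsilon)=(\frac18+o(1))\kappa\ln\frac1\epsilon$.
\item If $\epsilon\le\frac12$ is fixed and $n\ln\kappa/\kappa^{2\ell+2}\to\infty$, then $\cT(n,\kappa,\epsilon)\le\kappa^{1/2+o(1)}$. If, further, $n\ge\kappa^{2\ell+2}$, then $\cT(n,\kappa,\epsilon)/\sqrt\kappa$ is bounded.
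\end{enumerate}
\end{corollary}
\begin{proof}
Lemma~\ref{lem:two} gives the upper bounds in 1 and 2. Theorem~\ref{thm:lower} gives the lower bounds, with $\eta=\frac14$ in 1 and with arbitrarily small $\eta$ in 2. Part 3 follows from Theorem~\ref{thm:upper}.
\end{proof}

\section{Conclusion}\label{sec:conc}

Adding a Gaussian direction to the CG search space never worsens an individual step, yet it can replace termination in two steps by a number of iterations of order $\kappa$. In the range \eqref{range}, the general guarantee of \cite{MMT} has the correct order for this method. For $\kappa^{2\ell+1}\ll n\ll\kappa^{2\ell+2}/\ln\kappa$ and fixed accuracy, it is too large by a factor that tends to two. Once $n\gg\kappa^{2\ell+2}/\ln\kappa$, any fixed accuracy is reached on every problem in $\kappa^{1/2+o(1)}$ iterations, with probability at least $\frac9{10}$.

The lower bound concerns particular problems and starting points, so it does not conflict with the favourable experiment in \cite{MMT}. Dimensions below the range \eqref{range}, relaxed steps, and the rate as $k\to\infty$ on a fixed problem are not settled here.

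\end{document}
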